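\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Caut}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Naut}{\mathcal{N}}
\newcommand{\Raut}{\mathcal{R}}
\newcommand{\Uaut}{\mathcal{U}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\sexists}{\exists^\circ}
\newcommand{\sforall}{\forall^\circ}
\newcommand{\minsat}{\mathit{mSat}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\post}{\mathit{post}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\conf}{\mathrel{\#}}

\title{Knowledge Compilation for Quantification in\\ Alternating B\"uchi and Parity Automata}
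\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend knowledge compilation for quantifier elimination from alternating safety automata to alternating B\"uchi and parity automata.
In a compiled automaton, variables can be quantified in every transition formula separately.
Akshay et al.\ compile safety automata at a cost exponential in the number of conflicting states, and leave B\"uchi acceptance open.
We measure the cost by the size $k$ of the largest connected component of the conflict graph instead.
For an automaton with $n$ states, $n2^k$ states suffice under safety acceptance.
Under B\"uchi acceptance, $n3^k$ states suffice for existential quantification and $O(n^2(0.77k)^{2k})$ for universal quantification.
The last bound drops to $O(n(0.77k)^k)$ if the result may use three priorities.
We also prove worst-case lower bounds that hold against arbitrary alternating parity automata.
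Quantifying one variable of an $n$-state alternating B\"uchi automaton can require $\Omega(3^n/n^{3/2})$ states in the existential case and $\Omega((0.36n)^n)$ states in the universal case.
The base $3$ is therefore optimal, and universal quantification costs $2^{\Theta(n\log n)}$ states.
\end{abstract}

\section{Introduction}

Quantified Propositional Temporal Logic (QPTL) adds quantifiers over propositions to Linear Temporal Logic (LTL)~\cite{SVW87}.
Its decision procedures translate the body of a formula into an automaton and then eliminate the quantifiers from the inside out.
Alternating B\"uchi automata are a natural starting point, since an LTL formula has one of linear size~\cite{Vardi97}.
Their drawback is that a quantifier cannot in general be applied to each transition formula on its own.
Two branches of a run might then choose different values for the same variable at the same time.

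Akshay, Cantarella, Chakraborty, Finkbeiner, and Metzger~\cite{ACCFM26} approach this problem through knowledge compilation, in the spirit of decomposable normal forms for Boolean formulas~\cite{Darwiche01}.
They collect the states whose demands on the variable may contradict each other in a set $M$ and apply a subset construction to $M$ alone.
For an alternating \emph{safety} automaton with $n$ states, their main result is a normal form with $2^{|M|}+n-|M|$ states for either quantifier.
They leave B\"uchi acceptance open and name the universal quantifier as the difficult case.

Even for safety automata, the set $M$ can be a coarse measure.
Consider the formula
\[
\varphi_r=\bigwedge_{i=1}^{r}\big((a_i\to\mathsf{X}^{i}p)\wedge(b_i\to\mathsf{X}^{i}\neg p)\big).
\]
Its automaton has an initial state, states $s_i$ for $\mathsf{X}^{i-1}p$, and states $t_i$ for $\mathsf{X}^{i-1}\neg p$.
When $p$ is quantified existentially, all $s_i$ and $t_i$ take part in conflicts, and the subset construction reaches $4^r$ sets.
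However, $s_i$ is in conflict only with $t_i$.
It is enough to merge these pairs, which gives $3r+1$ states.

In this paper, we show that the connected components of the \emph{conflict graph} can always be compiled separately, even though runs move between them and the acceptance condition refers to entire branches.
We then show that the dependence on the size of the components is close to optimal for B\"uchi automata.
Table~\ref{tab:results} lists the bounds. Our contributions are the following.
\begin{itemize}
\item We give a structural condition that guarantees a normal form for every parity condition and for a whole block of variables at once (Theorem~\ref{thm:locality}).
For safety automata, it replaces the term $2^{|M|}$ by a sum over the components.
\item We compile alternating B\"uchi automata into alternating B\"uchi automata for both quantifiers (Theorems~\ref{thm:existential} and~\ref{thm:universal}), which answers the question left open in~\cite{ACCFM26}.
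The method also applies to parity automata.
\item We prove that the bound for safety automata does not carry over to B\"uchi automata for either quantifier, whichever alternating parity automaton is produced (Theorem~\ref{thm:lower}).
For the universal quantifier, no bound $2^{O(n)}$ is possible.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
Input & Quantifier & Output & Upper bound & Lower bound\\
\midrule
safety & $\exists$ or $\forall$ & safety & $n(2^k-1)/k$ & \\
B\"uchi & $\exists$ & B\"uchi & $n(3^k-1)/k$ & $\Omega(3^n/n^{3/2})$\\
B\"uchi & $\forall$ & three priorities & $n+O(m(0.77k)^k)$ & $\Omega((0.36n)^n)$\\
B\"uchi & $\forall$ & B\"uchi & $n+O(m^2(0.77k)^{2k})$ & $\Omega((0.36n)^n)$\\
$d$ priorities & $\exists$ or $\forall$ & parity & $n+m\,2^{O((k+d)\log(k+d))}$ & \\
\bottomrule
\end{tabular}
\caption{Number of states of a normal form. The input has $n$ states, of which $m$ take part in a conflict, and the largest component of its conflict graph has $k$ states. The lower bounds are for the worst case over inputs with $n$ states.}
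\label{tab:results}
\end{table}

For B\"uchi automata, the known way to obtain a normal form is to remove alternation from the entire automaton or from its dual.
This takes $3^n$ states by the breakpoint construction of Miyano and Hayashi~\cite{MH84}, and $2^{O(n\log n)}$ states by the rank constructions of~\cite{KV01,FKV06,Schewe09}, respectively.
We use these constructions as building blocks.
What is new in the upper bounds is that they only need to be applied inside a component.

Matching lower bounds for the classical constructions were proved by Boker, Kupferman, and Rosenberg~\cite{BKR10}, Michel~\cite{Michel88}, and Yan~\cite{Yan08}.
On finite words, Haase and Pi\'orkowski~\cite{HP23} prove a doubly exponential lower bound for universal projection.
In all these results the target automaton is nondeterministic.
A normal form may be alternating, and the languages used in~\cite{BKR10,Michel88,Yan08} have alternating automata of linear size.
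On finite words, a subset construction handles either quantifier once the target may be alternating.
Our lower bounds reuse the combinatorial objects of~\cite{BKR10,Michel88}, but let the quantified variable choose from arbitrary \emph{sets} of these objects.

\section{Preliminaries}

\textbf{Boolean formulas.}
Let $\Sigma$ be a finite set of Boolean variables. Words are elements of $(2^\Sigma)^\omega$.
The set $L_\Sigma$ of \emph{literals} consists of the variables, their negations, and the constants $\true$ and $\false$.
The formulas built from atoms in $Z$ with $\wedge$ and $\vee$ form the set $\mathbb{B}^+(Z)$.
We write $\minsat(\psi)$ for the family of minimal sets of atoms that satisfy $\psi$ when all atoms, including the two constants, are read as independent variables.
This family is never empty.

\medskip\noindent\textbf{Alternating automata.}
An \emph{alternating parity automaton} is a tuple $\A=(\Sigma,Q,q_0,\delta,c)$ with transition function $\delta\colon Q\to\mathbb{B}^+(Q\cup L_\Sigma)$ and priorities $c\colon Q\to\mathbb{N}$.
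An infinite sequence of states is \emph{accepting} if the least priority that occurs infinitely often is even.
A \emph{run} on a word $w$ is a $Q$-labeled tree with root label $q_0$ such that, at each node of depth $i$ with label $q$, the labels of the children and the literals true in $w[i]$ together satisfy $\delta(q)$.
The language $\lang(\A)$ contains the words that have a run all of whose infinite branches are accepting.

The automaton is a \emph{safety}, \emph{B\"uchi}, or \emph{co-B\"uchi} automaton if, up to an even shift, its priorities lie in $\{0\}$, $\{0,1\}$, or $\{1,2\}$, respectively.
It is \emph{universal} (\emph{nondeterministic}) if each letter reduces each transition formula to a constant or a conjunction (disjunction) of states.
The \emph{dual} $\overline{\A}$ is obtained by exchanging $\wedge$ and $\vee$, negating all literals, and adding one to all priorities.
All size bounds in this paper count states. Transition formulas may be exponentially long.

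\medskip\noindent\textbf{Unfoldings.}
A \emph{move} from $S\subseteq Q$ is a function $\mu$ that assigns a set $\mu(q)\in\minsat(\delta(q))$ to every $q\in S$.
We write $\post(\mu)$ for the states and $\lit(\mu)$ for the literals in $\bigcup_{q\in S}\mu(q)$.
An \emph{unfolding} is a sequence $S_0\mu_0S_1\mu_1\cdots$ in which $S_0=\{q_0\}$, $\mu_i$ is a move from $S_i$, and $S_{i+1}=\post(\mu_i)$.
We view it as a directed acyclic graph (DAG) with an edge from $(q,i)$ to $(s,i+1)$ for each $q\in S_i$ and $s\in\mu_i(q)\cap Q$.
It is \emph{accepting} if all its infinite paths are, and it \emph{fits} $w$ if $w[i]$ satisfies $\lit(\mu_i)$ for all $i$.
These are the existential unfoldings of~\cite{ACCFM26}.

\medskip\noindent\textbf{Known results.}
We rely on four results from the literature.

\begin{fact}[\cite{MS87,EJ91}]\label{fact:basic}
The dual $\overline{\A}$ accepts the complement of $\lang(\A)$.
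A word belongs to $\lang(\A)$ if and only if some accepting unfolding fits it.
\end{fact}

\begin{fact}[\cite{EJ91,Walukiewicz01}]\label{fact:signature}
Let the vertices of a directed graph have priorities $c(u)\in\{0,\dots,e\}$.
All its infinite paths are accepting if and only if it has a \emph{signature}.
This is a map $\sigma$ from vertices to tuples of ordinals indexed by $0,\dots,e$ such that, for every edge $(u,v)$, the entries $0,\dots,c(u)$ of $\sigma(u)$ are lexicographically at least those of $\sigma(v)$, and strictly larger if $c(u)$ is odd.
\end{fact}

\begin{fact}[\cite{KV01,FKV06}]\label{fact:ranks}
Consider a DAG with at most $N$ vertices on each level, with edges only from one level to the next, and with all vertices reachable from level $0$.
Let $F$ be a set of vertices that every infinite path visits finitely often.
Then there is an \emph{odd ranking}: a map from the vertices to $\{0,\dots,2N\}$ that is even on $F$, does not increase along edges, and is eventually odd on every infinite path.
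If no level is empty, it can be chosen such that, for some $t\ge1$, almost every level has maximal rank $2t-1$ and contains all of the ranks $1,3,\dots,2t-1$.
\end{fact}

\begin{fact}[\cite{CZ11}]\label{fact:complement}
Over any alphabet, the complement of a nondeterministic parity automaton with $N$ states is accepted by a nondeterministic B\"uchi automaton with $2^{O(N\log N)}$ states.
\end{fact}

It follows that an alternating parity automaton with $N$ states also has an equivalent nondeterministic B\"uchi automaton with $2^{O(N\log N)}$ states.
The latter guesses an unfolding that fits the input and runs on it the complement of the $N$-state automaton that guesses a rejecting path.

\section{Normal Forms for Blocks of Quantifiers}

We fix a set $P\subseteq\Sigma$ of variables to be eliminated.
For $L\subseteq(2^\Sigma)^\omega$, the language $\exists P.L$ consists of the words over $\Sigma\setminus P$ that have some extension to $\Sigma$ in $L$.
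The language $\forall P.L$ consists of those that have all their extensions in $L$.
The next two definitions follow~\cite{ACCFM26}, where $P$ is a single variable.

\begin{definition}[State-wise Quantification]
The automaton $\sexists P.\A$ arises from $\A$ by replacing each $\delta(q)$ with $\bigvee_\nu\delta(q)[\nu]$, where $\nu$ ranges over the valuations of $P$.
The automaton $\sforall P.\A$ uses $\bigwedge_\nu\delta(q)[\nu]$ instead.
\end{definition}

These operations can change the meaning of a formula completely.
For example, $\mathsf{FG}p\vee\mathsf{GF}\neg p$ is valid, but applying $\sforall p$ to its usual automaton yields the empty language.

\begin{definition}[Normal Forms]
An automaton $\Caut$ with $\lang(\Caut)=\lang(\A)$ is an \emph{existential normal form} of $\A$ if $\lang(\sexists P.\Caut)=\exists P.\lang(\A)$.
It is a \emph{universal normal form} of $\A$ if $\lang(\sforall P.\Caut)=\forall P.\lang(\A)$.
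\end{definition}

The formal definition in~\cite{ACCFM26} does not demand $\lang(\Caut)=\lang(\A)$.
Our constructions guarantee this equality, and our lower bounds do not use it.

\begin{proposition}\label{prop:dual}
If $\Caut$ is an existential normal form of $\overline{\A}$, then $\overline{\Caut}$ is a universal normal form of $\A$.
\end{proposition}
\begin{proof}
By Fact~\ref{fact:basic}, $\lang(\overline{\Caut})=\lang(\A)$.
Moreover, $\sforall P.\overline{\Caut}$ is the dual of $\sexists P.\Caut$.
It therefore accepts the complement of $\exists P.\lang(\overline{\A})$, which is $\forall P.\lang(\A)$.
\end{proof}

\section{Structural Conditions for Knowledge Representation}

In this section, we determine which states have to be kept together in a compiled automaton.
By Proposition~\ref{prop:dual}, it suffices to study the existential quantifier, provided that we allow all parity conditions.

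\subsection{Conflicts and Clusters}

\begin{definition}[Conflict Graph]
States $q$ and $q'$, which may be equal, are in \emph{existential conflict}, written $q\conf q'$, if there are an unfolding and levels $i\le j$ with paths from $(q,i)$ to some $(s,j)$ and from $(q',i)$ to some $(s',j)$ such that $\mu_j(s)$ and $\mu_j(s')$ contain opposite literals of a variable in $P$.
The \emph{existential conflict graph} is $(Q,\#)$.
The \emph{universal conflict graph} of $\A$ is the existential conflict graph of $\overline{\A}$.
\end{definition}

Existential conflicts are those of~\cite[Definition~9]{ACCFM26}.
The universal unfoldings of that paper are not exactly dual to the existential ones.
For the formula $q_1\wedge(a\vee(b\wedge q_2))$ they follow only $q_1$, so a conflict below $q_2$ is missed.
We use the exact dual, and we compare bounds under this reading.

Conflicts can be computed by reachability on pairs.
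Connect $(q,q')$ to $(x,x')$ if some move $\mu$ from $\{q,q'\}$ has $x\in\mu(q)$ and $x'\in\mu(q')$.
The moves along a path from $(q_0,q_0)$ extend to an unfolding.
Hence $q\conf q'$ holds exactly if $(q,q')$ lies on a path from $(q_0,q_0)$ to a pair of opposite literals over $P$.

From now on, $n=|Q|$, $m$ is the number of states that are in conflict with some state, and $k$ is the size of the largest component of the conflict graph under consideration.

\begin{definition}[Cluster]
A \emph{cluster} is a nonempty set of states that induces a connected subgraph of the conflict graph.
The \emph{components} of $S\subseteq Q$ are the maximal clusters contained in $S$.
A cluster is \emph{hot} if it contains states $q\conf q'$, and \emph{cold} otherwise.
\end{definition}

Cold clusters are singletons.
Hot clusters occur in at most $m$ components of $Q$, so there are at most $m2^k$ of them.
In the automaton for $\varphi_r$, the hot clusters are $\{q_0\}$ and the pairs $\{s_i,t_i\}$.

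Every unfolding has a \emph{cluster tree}.
Its root is labeled $\{q_0\}$, and a node of depth $i$ with label $T$ has one child for each component of $\post(\mu_i|_T)$.
This tree can branch exponentially, but we show that its hot part stays narrow.

\begin{lemma}\label{lem:heredity}
If an unfolding has edges from $(q,i)$ to $(s,i+1)$ and from $(q',i)$ to $(s',i+1)$, and $s\conf s'$, then $q\conf q'$.
\end{lemma}
\begin{proof}
Let $S'_0\mu'_0S'_1\cdots$ witness $s\conf s'$ by two paths that start on level $\ell$.
Keep the moves $\mu_0,\dots,\mu_i$ of the given unfolding.
On level $i+1+j$, let a state $x$ choose $\mu'_{\ell+j}(x)$ if $x\in S'_{\ell+j}$, and any member of $\minsat(\delta(x))$ otherwise.
In the resulting unfolding, the two witnessing paths reappear below $(q,i)$ and $(q',i)$.
\end{proof}

\begin{lemma}\label{lem:narrow}
In the cluster tree of an unfolding, the parent of a hot node is hot, and there are at most $n$ hot nodes of each depth.
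\end{lemma}
\begin{proof}
Let $T$ be a hot component of $S_{i+1}$.
If $s\conf s'$ in $T$, then by Lemma~\ref{lem:heredity} every predecessor of $s$ is in conflict with every predecessor of $s'$.
Each state of $T$ occurs in such a pair, and $T$ is connected.
Therefore
\begin{equation}\label{eq:parent}
\text{all predecessors of states of $T$ lie in one hot component of $S_i$.}
\end{equation}

Now let $S$ be a component of $S_i$.
A component of $S_{i+1}$ that meets $\post(\mu_i|_S)$ is contained in this set: it is either a singleton, or it is hot and~\eqref{eq:parent} applies.
Thus the components of $\post(\mu_i|_S)$ are components of $S_{i+1}$.
By induction, all nodes of depth $i$ are labeled with components of $S_i$.

By~\eqref{eq:parent}, the depth and label of a hot node determine the label of its parent, and that label is hot.
A second induction shows that each hot component of $S_i$ labels at most one node of depth $i$.
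\end{proof}

\subsection{Condition for Normal Forms}

A \emph{step} is a triple $(T,\mu,T')$ in which $T$ is a cluster, $\mu$ is a move from $T$, and $T'$ is a component of $\post(\mu)$.
A \emph{track} is an infinite sequence $T_0\mu_0T_1\mu_1\cdots$ of consecutive steps.
Its \emph{threads} are the infinite sequences $s_0s_1\cdots$ with $s_i\in T_i$ and $s_{i+1}\in\mu_i(s_i)$.
A track is \emph{good} if all its threads are accepting.
Every state of $T_{i+1}$ has a predecessor in $T_i$, so deleting a finite prefix does not affect whether a track is good.
All infinite branches in the cluster tree of an accepting unfolding are good tracks.

\begin{definition}[Cluster Automaton]
A \emph{cluster automaton} for $\A$ is an alternating parity automaton $\Caut$ in which each state $x$ carries a cluster $S(x)$, and the initial state carries $\{q_0\}$.
The transition formula of $x$ is a disjunction of \emph{rules}
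\[
\textstyle\bigwedge\lit(\mu)\wedge y_1\wedge\dots\wedge y_r,
\]
each given by a move $\mu$ from $S(x)$ and states whose clusters $S(y_1),\dots,S(y_r)$ list the components of $\post(\mu)$ without repetition.
We say that $y_i$ \emph{represents} $S(y_i)$.

A \emph{branch} of $\Caut$ is a sequence $x_0\mu_0x_1\mu_1\cdots$ from the initial state in which $x_{i+1}$ occurs in a rule of $x_i$ with move $\mu_i$.
The automaton is \emph{sound} if every accepting branch has a good track $S(x_0)\mu_0S(x_1)\mu_1\cdots$.
It is \emph{complete} if $\lang(\A)\subseteq\lang(\Caut)$.
\end{definition}

A run of a cluster automaton may contain many copies of one state of $\A$ at the same depth, and these copies may choose different moves.
We must keep one copy without destroying acceptance.
As in proofs of positional determinacy, we do so by comparing signatures.

\begin{theorem}\label{thm:locality}
Every sound and complete cluster automaton for an alternating parity automaton $\A$ is an existential normal form of $\A$.
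\end{theorem}
\begin{proof}
Completeness gives $\lang(\A)\subseteq\lang(\Caut)$, and hence $\exists P.\lang(\A)\subseteq\exists P.\lang(\Caut)\subseteq\lang(\sexists P.\Caut)$.
For the two converse inclusions, take an accepting run of $\Caut$ or of $\sexists P.\Caut$ on a word $w$.
After pruning, the children of each node $z$ are exactly the states of one rule.
Let $\mu_z$ be its move and $S(z)$ the cluster at $z$.
In a run of $\Caut$, the current letter satisfies $\lit(\mu_z)$.
In a run of $\sexists P.\Caut$, it does so together with a valuation of $P$ that depends on $z$.

\emph{Extracting an accepting unfolding.}
Consider the graph of pairs $(z,q)$ with $q\in S(z)$, where $(z,q)$ has priority $c(q)$.
It has an edge from $(z,q)$ to $(z',s)$ if $z'$ is a child of $z$ and $s\in\mu_z(q)$.
By soundness, all its infinite paths are accepting, so it has a signature $\sigma$ by Fact~\ref{fact:signature}.

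We define an unfolding together with, for each $q\in S_i$, a node $z_i(q)$ of depth $i$ whose cluster contains $q$.
Let $z_0(q_0)$ be the root, and put $\mu_i(q)=\mu_{z_i(q)}(q)$.
For $s\in S_{i+1}$, each predecessor $q\in S_i$ of $s$ proposes a \emph{candidate}, namely the child of $z_i(q)$ whose cluster contains $s$.
Let $z_{i+1}(s)$ be a candidate $z'$ for which $\sigma(z',s)$ is lexicographically least.
By this choice, $(q,i)\mapsto\sigma(z_i(q),q)$ is a signature of the unfolding, which is therefore accepting.

If we started from a run of $\Caut$, the unfolding fits $w$. This proves $\lang(\Caut)\subseteq\lang(\A)$.

\emph{Consistency on $P$.}
Suppose that we started from a run of $\sexists P.\Caut$, and that $\lit(\mu_j)$ contains both $p$ and $\neg p$ for some $p\in P$.
For $i\le j$, let $H_i^+$ be the set of $q\in S_i$ such that $(q,i)$ has a path to some $(s,j)$ with $p\in\mu_j(s)$.
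Define $H_i^-$ in the same way for $\neg p$.
Both sets are nonempty, and every member of one is in conflict with every member of the other.
Hence $H_i=H_i^+\cup H_i^-$ is a cluster.

We claim that $z_i$ is constant on $H_i$.
This is clear for $i=0$.
Assume that $i<j$ and that $z_i$ has the value $z$ on $H_i$.
All predecessors of states in $H_{i+1}$ belong to $H_i$, so $H_{i+1}\subseteq\post(\mu_z)$.
Being a cluster, $H_{i+1}$ lies in a single component of $\post(\mu_z)$.
The corresponding child of $z$ is then the only candidate for every state of $H_{i+1}$, which proves the claim.

For $i=j$, the claim yields one node $z$ with $p,\neg p\in\lit(\mu_z)$.
This is impossible, because $\lit(\mu_z)$ is satisfiable.
So no level contains opposite literals over $P$.
Extend $w$ by making $p\in P$ true at position $i$ exactly if $p\in\lit(\mu_i)$.
The unfolding fits this extension, and thus $w\in\exists P.\lang(\A)$.
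\end{proof}

\section{Knowledge Compilation Algorithms for B\"uchi and Parity Automata}

It remains to equip clusters with enough information to recognize good tracks.
For safety and B\"uchi automata, this can be done deterministically.
For co-B\"uchi and parity automata we use nondeterminism, and Lemma~\ref{lem:narrow} will allow us to guess separately on each infinite hot branch.

\subsection{Existential Knowledge Compilation}

\begin{theorem}\label{thm:existential}
Let $B$ range over the components of the existential conflict graph of $\A$.
\begin{enumerate}
\item If all states of $\A$ have the same priority, then $\A$ has an existential normal form that uses only this priority and has at most $\sum_B(2^{|B|}-1)$ states.
\item If $\A$ is a B\"uchi automaton, then it has an existential normal form that is a B\"uchi automaton with at most $\sum_B(3^{|B|}-1)$ states.
\end{enumerate}
\end{theorem}
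\begin{proof}
In both cases we build a cluster automaton in which every state has one rule for every move, and in which a branch is accepting if and only if its track is good.
Such an automaton is sound.
It is also complete, since following the cluster tree of an accepting unfolding that fits $w$ gives an accepting run on $w$.
Theorem~\ref{thm:locality} then applies.

(1) The states are the clusters, and each component represents itself.
By K\"onig's lemma every track has a thread.
So both conditions hold if the priority is even, and both fail if it is odd.

(2) We use breakpoints~\cite{MH84}.
Let $F=c^{-1}(0)$.
The states are pairs $(S,O)$ of a cluster $S$ and a set $O\subseteq S$, with priority $0$ if $O=\emptyset$ and priority $1$ otherwise.
The initial state is $(\{q_0\},\emptyset)$.
For a move $\mu$, a component $T$ of $\post(\mu)$ is represented by
\[
(T,\;T\setminus F)\ \text{ if } O=\emptyset,
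\qquad\qquad
\big(T,\;(T\cap\post(\mu|_O))\setminus F\big)\ \text{ otherwise.}
\]
If a thread eventually avoids $F$ and $O$ becomes empty after that point, the thread enters $O$ and never leaves it. Hence $O$ is empty only finitely often.
Conversely, if $O$ is eventually never empty, K\"onig's lemma gives a thread that eventually stays in $O$ and so avoids $F$.

The bounds hold because every cluster is a nonempty subset of one component $B$.
\end{proof}

\paragraph{Compilation with Monitors.}
For the remaining acceptance conditions, we separate the test for good tracks from the rest of the construction.

\begin{definition}[Monitor]
A \emph{monitor} for $\A$ is a nondeterministic B\"uchi automaton, with a set of initial states, that reads steps.
Each state $x$ carries a hot cluster $S(x)$, and each transition from $x$ to $y$ reads a step of the form $(S(x),\mu,S(y))$.
The monitor must accept only good tracks, and it must accept some suffix of every good track of hot clusters.
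\end{definition}

\begin{theorem}\label{thm:monitor}
If $\A$ has a monitor with $N$ states, then it has an existential normal form with at most $n+m2^{k+1}+N$ states.
At most $n$ of these states are cold clusters. They keep their priorities from $\A$ and have transitions only to each other.
All other states have priority $0$ or $1$.
\end{theorem}
\begin{proof}
The cluster automaton $\Caut$ has four kinds of states.
A cold cluster $\{q\}$ is a state of priority $c(q)$.
Each hot cluster has an \emph{early} and a \emph{late} copy, both of priority $1$.
Finally, $\Caut$ contains the states of the monitor, with priority $0$ for the accepting ones and $1$ for the others.
The initial state is $\{q_0\}$ if this cluster is cold, and its early copy otherwise.

In the rules for a move $\mu$, cold components of $\post(\mu)$ represent themselves.
Hot components are treated as follows.
\begin{itemize}
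\item From an early state, each hot component $T$ is represented by its early copy or by an initial monitor state that carries $T$. All combinations are allowed.
\item From a monitor state $x$, there is a rule for each monitor transition from $x$ to a state $y$ that reads $(S(x),\mu,S(y))$.
Here $y$ represents $S(y)$, and the other hot components are represented by their late copies.
\item From a late state, all hot components are represented by their late copies.
\item From a cold state, $\mu$ has a rule only if $\post(\mu)$ has no hot component.
\end{itemize}

\emph{Soundness.}
A branch passes through the kinds early, monitor, late, and cold in this order, possibly skipping some of them.
An accepting branch thus ends in monitor states or in cold states.
In the first case, it contains an accepting run of the monitor from an initial state, so a suffix of its track is good.
In the second case, all threads eventually agree with the sequence of singletons, which is accepting.

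\emph{Completeness.}
Take the cluster tree of an accepting unfolding that fits $w$.
By Lemma~\ref{lem:narrow}, at most $n$ of its infinite branches consist of hot nodes.
Choose a depth $\ell\ge1$ at which they pass through pairwise different nodes.
Each of them is a good track, so the monitor accepts a suffix of it that starts at depth at least $\ell$.
Label these disjoint suffixes with accepting runs of the monitor.
Label every other hot node with its late copy if it descends from a monitored node, and with its early copy otherwise.
Cold nodes keep their labels.

This labeling follows the rules.
A hot child of an early node is early or starts a monitored suffix.
Only one infinite hot branch passes through a monitored node, so all its hot descendants outside that branch are late.
Children of cold nodes are cold by Lemma~\ref{lem:narrow}.
The run is accepting, because an infinite branch either stays hot and is accepted by the monitor, or becomes cold and follows a path of the unfolding.
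Theorem~\ref{thm:locality} completes the proof.
\end{proof}

\paragraph{Constructing Monitors.}
Our first monitor is the second phase of Schewe's complementation construction~\cite{Schewe09}, applied to clusters.
The second routes threads through shared auxiliary states, a device also used by Yan~\cite{Yan08}.

\begin{lemma}\label{lem:rankmonitor}
A co-B\"uchi automaton has a monitor with $O(m(0.77k)^k)$ states.
\end{lemma}
\begin{proof}
Let $F=c^{-1}(1)$.
A state is a tuple $(S,f,j,O)$ with the following entries.
The set $S$ is a hot cluster.
For some $t\ge1$, the map $f\colon S\to\{0,\dots,2t-1\}$ takes every odd value in this range and is even on $S\cap F$.
Finally, $j\in\{0,2,\dots,2t-2\}$ and $O\subseteq f^{-1}(j)$.
All states are initial, and those with $O=\emptyset$ are accepting.

On a step $(S,\mu,S')$, the monitor may move to $(S',f',j',O')$ if $f'$ has the same $t$, if $f'(s)\le f(q)$ for all $q\in S$ and $s\in\mu(q)\cap S'$, and if
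\begin{align*}
j'&=(j+2)\bmod 2t, & O'&=f'^{-1}(j') && \text{in case } O=\emptyset,\\
j'&=j, & O'&=f'^{-1}(j)\cap\post(\mu|_O) && \text{in case } O\neq\emptyset.
\end{align*}

In an accepting run, the rank of each thread stabilizes, and $j$ cycles through all its values.
If the stable rank were even, the thread would eventually enter $O$ and stay there, contradicting acceptance.
So the rank is odd and the thread eventually avoids $F$.

Conversely, apply Fact~\ref{fact:ranks} to the DAG of a good track.
From some level on, the odd ranking provides maps $f$ as above with a fixed $t$.
Start there with $j=0$ and $O=\emptyset$.
If $O$ were eventually never empty, K\"onig's lemma would give an infinite path of constant even rank.
The run is therefore accepting.

To count the states, fix a component $B$ with $b$ elements, and fix $t$ and $j$.
A state with $S\subseteq B$ is determined by a distribution of $B$ into $t$ nonempty classes for the odd ranks, $t$ classes for the even ranks outside $O$, and the two classes $O$ and $B\setminus S$.
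The number of distributions is $b!$ times the coefficient of $x^b$ in $e^{2x}(e^x(e^x-1))^t$.
This series has nonnegative coefficients, and $e^x(e^x-1)<0.996$ at $x=0.48$.
Hence $B$ contributes at most
\[
\frac{b!}{0.48^{b}}\;e^{0.96}\sum_{t\ge1}t\cdot0.996^t=O\big((0.77b)^b\big)
\]
states, by Stirling's formula and $1/(0.48e)<0.767$.
At most $m$ components contribute.
\end{proof}

\begin{lemma}\label{lem:paritymonitor}
A parity automaton with $d$ priorities has a monitor with $m\,2^{O((k+d)\log(k+d))}$ states.
\end{lemma}
\begin{proof}
Define a nondeterministic parity automaton $\Raut$ with initial states $1,\dots,k$, further states $1',\dots,k'$, and a state $\hat e$ of priority $e+1$ for each priority $e$ of $\A$.
The $2k$ numbered states get a priority larger than all of these.
The letters of $\Raut$ are the binary relations on its states, and it moves along the relation that it reads.
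Let $J$ be the identity on the numbered states.

Enumerate the states of each cluster in a fixed order.
We encode a step $(S,\mu,S')$ by a finite word.
For $i=1,\dots,|S|$, with $q$ the $i$th state of $S$ and $e=c(q)$, the word contains the two letters
\[
J\cup\{(i,\hat e)\}
\qquad\text{and}\qquad
J\cup\{(\hat e,j')\mid \text{the $j$th state of $S'$ lies in }\mu(q)\}.
\]
It ends with the letter $\{(j',j)\mid 1\le j\le k\}$.
A path across this word from $i$ to $j$ exists exactly if $\mu$ leads from the $i$th state $q$ of $S$ to the $j$th state of $S'$, and the least priority on it is $c(q)+1$.
So $\Raut$ accepts the encoding of a track if and only if the track is not good.

Complement $\Raut$ by Fact~\ref{fact:complement}.
The monitor stores the current hot cluster, simulates the complement on the encoding of each step, and records in one bit whether an accepting state was passed during that step.
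It accepts exactly the good tracks of hot clusters.
The bound follows since $\Raut$ has $2k+d$ states.
\end{proof}

\subsection{Universal Knowledge Compilation}

The dual of a B\"uchi automaton is a co-B\"uchi automaton, so the preceding results give a universal normal form with three priorities.
To return to B\"uchi acceptance, we apply the rank translation of Kupferman and Vardi~\cite{KV01} to the hot part only.
This translation does not touch the literals, and for that reason it preserves the normal form.

\begin{theorem}\label{thm:universal}
Let $\A$ be an alternating B\"uchi automaton, and let $m$ and $k$ refer to its universal conflict graph.
Then $\A$ has a universal normal form with three priorities and $n+O(m(0.77k)^k)$ states.
It also has a universal normal form that is a B\"uchi automaton with $n+O(m^2(0.77k)^{2k})$ states.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:monitor} and Lemma~\ref{lem:rankmonitor} to $\overline{\A}$, and let $\D$ be the dual of the result.
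By Proposition~\ref{prop:dual}, $\D$ is a universal normal form of $\A$.
Its cold states have priorities $2$ and $3$ and lead only to cold states.
The other states form a set $Y$ of size $N=O(m(0.77k)^k)$ and have priorities $1$ and $2$.
This proves the first claim.

We define a B\"uchi automaton $\D^*$ whose states are the cold states and the pairs in $Y\times\{0,\dots,2N\}$.
Cold states keep their transition formulas.
The formula of $(x,j)$ is $\false$ if $j$ is odd and $x$ has priority $1$.
Otherwise it is the formula of $x$ with each $y\in Y$ replaced by $\bigvee_{j'\le j}(y,j')$.
Priority $0$ is given to the cold states of former priority $2$ and to the pairs with odd $j$, and priority $1$ to all other states.
If the initial state $x_0$ of $\D$ is in $Y$, it is replaced by $(x_0,2N)$.

We show that $\lang(\D^*)=\lang(\D)$.
In an accepting run of $\D^*$, a branch that never becomes cold stabilizes at an odd rank, and from then on avoids the states that have priority $1$ in $\D$.
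Erasing the ranks thus gives an accepting run of $\D$.
Conversely, take an accepting unfolding of $\D$ that fits $w$.
Its restriction to $Y$ has at most $N$ vertices on each level, and its infinite paths see priority $1$ finitely often.
Annotate this part with an odd ranking from Fact~\ref{fact:ranks}, raising the rank of the root to $2N$.
Unraveling the result gives an accepting run of $\D^*$ on $w$.

The same construction and argument apply to $\sforall P.\D$, which has the same states and priorities and whose cold states also lead only to cold states.
Substituting formulas for states commutes with substituting constants for literals and with forming conjunctions.
Hence $\sforall P.(\D^*)$ and $(\sforall P.\D)^*$ have equivalent transition formulas, and
\[
\lang(\sforall P.(\D^*))=\lang((\sforall P.\D)^*)=\lang(\sforall P.\D)=\forall P.\lang(\A).
\]
So $\D^*$ is a universal normal form of $\A$. It has at most $n+N(2N+1)$ states.
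\end{proof}

\begin{corollary}[Compilation by Components]\label{cor:framework}
Let $\A$ be an alternating automaton with $n$ states, let $P\subseteq\Sigma$, and let $m$ and $k$ refer to the conflict graph for the quantifier to be eliminated.
Normal forms of the following sizes can be constructed.
\begin{enumerate}
\item For safety automata and either quantifier: a safety automaton with at most $n(2^k-1)/k$ states.
\item For B\"uchi automata and $\exists$: a B\"uchi automaton with at most $n(3^k-1)/k$ states.
\item For B\"uchi automata and $\forall$: a B\"uchi automaton with $n+O(m^2(0.77k)^{2k})$ states, or an automaton with three priorities and $n+O(m(0.77k)^k)$ states.
\item For automata with $d$ priorities and either quantifier: a parity automaton with $n+m\,2^{O((k+d)\log(k+d))}$ states.
\end{enumerate}
\end{corollary}
\begin{proof}
Items 1 and 2 follow from Theorem~\ref{thm:existential} and Proposition~\ref{prop:dual}, since $(2^b-1)/b$ and $(3^b-1)/b$ increase with $b$.
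Item 3 is Theorem~\ref{thm:universal}.
Item 4 follows from Theorem~\ref{thm:monitor}, Lemma~\ref{lem:paritymonitor}, and Proposition~\ref{prop:dual}.
\end{proof}

If a set $M$ contains both states of every conflict between distinct states, then it contains every component with more than one element.
In that case $\sum_B(2^{|B|}-1)\le 2^{|M|}+n-|M|$.
So the bound of Theorem~\ref{thm:existential} for safety automata is never larger than that of~\cite{ACCFM26}, and $\varphi_r$ shows that it can be exponentially smaller.

Items 2 and 3 stay within B\"uchi automata.
They can therefore be iterated to eliminate the prefix of any prenex QPTL formula, one block at a time.
The parameters must be measured anew for each block and may grow.

\section{Lower Bounds}

We now bound the size of every alternating parity automaton for a quantified language, and hence of every normal form.
We start from a small automaton that compares two objects from a large set $\Gamma$.
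One quantified variable turns this comparison into a test of whether two subsets of $\Gamma$ intersect.
A nondeterministic automaton for the complement then needs $2^{\Omega(|\Gamma|)}$ states.
As in~\cite{KV01}, we pass from this bound to alternating automata through the cost of removing alternation.

\subsection{From Equality to Disjointness}

Following the full automata technique~\cite{Yan08}, we use binary relations as letters.

\begin{definition}[Equality Test]
An \emph{equality test} for a finite set $\Gamma$ consists of a finite set $V$ with priorities, a subset $I\subseteq V$, and nonempty finite words $\alpha_\gamma,\beta_\gamma$ over $2^{V\times V}$ for each $\gamma\in\Gamma$.
A \emph{path} through a word $R_0R_1\cdots$ is an infinite sequence $v_0v_1\cdots$ with $v_0\in I$ and $(v_i,v_{i+1})\in R_i$.
Every word $\alpha_{\gamma_0}\beta_{\gamma'_0}\alpha_{\gamma_1}\beta_{\gamma'_1}\cdots$ must satisfy two conditions.
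\begin{itemize}
\item[(E1)] If $\gamma_i=\gamma'_i$ for all $i$, then all paths through it are accepting.
\item[(E2)] If $\gamma_i\neq\gamma'_i$ for all $i$, then some path through it is rejecting.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:lifting}
Given an equality test for a set $\Gamma$ of size $K\ge2$, there is a universal automaton $\Uaut$ with $|V|+4$ states and a variable $p$ such that every alternating parity automaton for $\exists p.\lang(\Uaut)$, or for its complement, has $\Omega(K/\log K)$ states.
If the test has B\"uchi or co-B\"uchi priorities, then so does $\Uaut$.
\end{lemma}
\begin{proof}
The variables other than $p$ encode a relation on $V$ or one of three markers $\langle$, $\rangle$, and $\$$.
This takes $O(|V|^2)$ variables.
For $X\subseteq\Gamma$, define the \emph{menus}
\[
u_X=\Big(\prod_{\gamma\in X}\langle\,\alpha_\gamma\,\rangle\Big)\,\$
\qquad\text{and}\qquad
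u'_X=\Big(\prod_{\gamma\in X}\langle\,\beta_\gamma\,\rangle\Big)\,\$,
\]
where the products are concatenations in a fixed order.

The automaton $\Uaut$ contains the states $V$.
When it reads a relation $R$ and $p$ is true, a state $v$ moves to the conjunction of its $R$-successors, which is $\true$ if there are none.
On all other letters, $v$ stays in place.
Three deterministic control states check that in each menu $p$ is true on exactly one entry, including its brackets, and nowhere else.
They record whether this entry is still to come, is being read, or is over, and they move to $\false$ on a violation.
A new initial state behaves like the conjunction of $I$ and the first control state.
The four new states get an even priority, namely $0$ in the B\"uchi case and $2$ in the co-B\"uchi case.

Let $L=\exists p.\lang(\Uaut)$, and consider a word $w=u_{X_0}u'_{Y_0}u_{X_1}u'_{Y_1}\cdots$.
The values of $p$ that pass the control correspond to the choices of $\gamma_i\in X_i$ and $\gamma'_i\in Y_i$ for all $i$.
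For such a choice, the infinite branches of $\Uaut$ in $V$ are the paths through $\alpha_{\gamma_0}\beta_{\gamma'_0}\cdots$, with each position repeated finitely often.
By (E1), $w\in L$ if $X_i\cap Y_i\neq\emptyset$ for all $i$.
By (E2), $w\notin L$ if $X_i\cap Y_i=\emptyset$ for all $i$.

Let $\Naut$ be a nondeterministic B\"uchi automaton with $H$ states for the complement of $L$.
Consider the sets $Y\subseteq\Gamma$ of size $\lfloor K/2\rfloor$.
Call $(x,y,b)$ a \emph{profile} of $Y$ if $\Naut$ has a path from $x$ to $y$ on $u'_Y$, and the bit $b$ tells whether this path visits an accepting state.
There are $2H^2$ possible profiles.

Suppose that $\binom{K}{\lfloor K/2\rfloor}>2H^2$.
Then some $Y$ shares each of its profiles with another set of the same size.
Put $X=\Gamma\setminus Y$ and take an accepting run of $\Naut$ on $(u_Xu'_Y)^\omega$.
Its segment on the $i$th copy of $u'_Y$ has a profile that also belongs to some $Y_i\neq Y$.
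Exchanging all these segments gives an accepting run on $u_Xu'_{Y_0}u_Xu'_{Y_1}\cdots$.
Since $|Y_i|=|Y|$, every $Y_i$ meets $X$.
This word is thus in $L$, a contradiction.
We conclude that
\[
2H^2\ \ge\ \binom{K}{\lfloor K/2\rfloor}\ \ge\ \frac{2^K}{K+1}.
\]

By Facts~\ref{fact:basic} and~\ref{fact:complement}, an alternating parity automaton with $N$ states for $L$ or its complement yields such an $\Naut$ with $H=2^{O(N\log N)}$.
Hence $N\log N=\Omega(K)$, and so $N=\Omega(K/\log K)$.
\end{proof}

\subsection{Bounds for Existential and Universal Quantification}

We give two equality tests.
The first compares the states of the breakpoint construction, which also underlie the bound of~\cite{BKR10}.
The second compares permutations, in the tradition of~\cite{Michel88}.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$, there are automata with $n$ states and $O(n^2)$ variables, including a variable $p$, with the following properties.
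\begin{enumerate}
\item For a universal B\"uchi automaton $\A$, every alternating parity automaton for $\exists p.\lang(\A)$ has $\Omega(3^n/n^{3/2})$ states.
\item For a nondeterministic B\"uchi automaton $\A'$, every alternating parity automaton for $\forall p.\lang(\A')$ has $\Omega\big((n-5)!/(n\log n)\big)$ states, and thus $\Omega((0.36n)^n)$ states.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $r=n-7$, and let $\Gamma$ be the set of maps $\gamma\colon\{1,\dots,r\}\to\{0,1,2\}$ whose values sum to $r$.
Its size is the central trinomial coefficient, which is $\Theta(3^r/\sqrt r)$.
Put $V=\{1,\dots,r\}\cup\{g,h,\bot\}$ and $I=\{g,h\}$.
The element $g$ has priority $0$, and all others have priority $1$.
The words of the test are the single letters
\begin{align*}
\alpha_\gamma&=\{(g,g),(\bot,\bot)\}\cup\{(g,v)\mid\gamma(v)\ge1\}\cup\{(h,v)\mid\gamma(v)=2\},\\
\beta_\gamma&=\{(g,g),(\bot,\bot)\}\cup\{(v,\bot)\mid\gamma(v)=0\}\cup\{(v,h)\mid\gamma(v)=1\}.
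\end{align*}
The word $\alpha_\gamma\beta_\gamma$ leads from $g$ only to $g$ or $h$, and from $h$ nowhere.
If all pairs are equal, the only path is therefore $g^\omega$, which proves (E1).

Now let $\gamma_i\ne\gamma'_i$ for all $i$.
As the sums agree, there is a $v_i$ with $\gamma_i(v_i)>\gamma'_i(v_i)$ for each $i$.
If $\gamma'_i(v_i)=0$ for some $i$, a path goes from $g$ through $v_i$ to $\bot$ and stays there.
Otherwise $\gamma_i(v_i)=2$ and $\gamma'_i(v_i)=1$ for all $i$, and $hv_0hv_1\cdots$ is a path.
Both paths are rejecting, which proves (E2).
Lemma~\ref{lem:lifting} gives the claim with $\A=\Uaut$.

(2) Let $r=n-5$, and let $\Gamma$ be the set of permutations of $I=\{1,\dots,r\}$.
Put $V=I\cup\{\star\}$, where $\star$ has priority $1$ and all other elements have priority $2$.
With $J$ the identity on $I$, define the word
\[
\zeta=\prod_{j=1}^{r}\Big(\big(J\cup\{(j,\star)\}\big)\;\big(J\cup\{(\star,j')\mid j'<j\}\big)\Big)
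\]
of length $2r$.
Across $\zeta$, one can go from $j\in I$ exactly to the elements $j'\le j$ of $I$, and one visits $\star$ on the way if and only if $j'<j$.
Reading permutations as relations, let $\alpha_\gamma$ be the letter $\gamma$, and let $\beta_\gamma$ be the letter $\gamma^{-1}$ followed by $\zeta$.
Round $i$ of the test thus applies the permutation $\rho_i=(\gamma'_i)^{-1}\circ\gamma_i$ and then crosses $\zeta$.

If all $\rho_i$ are the identity, the position of a path never increases from one round to the next, and it decreases whenever $\star$ is visited.
So $\star$ is visited finitely often, which proves (E1).

If no $\rho_i$ is the identity, then each of them increases some element.
Choose $j$ such that $\rho_i(j)>j$ for infinitely many $i$.
For every $i$, let $v_i$ be the element of $\{1,\dots,j\}$ on which $\rho_i$ is largest.
Since $\rho_i$ is injective,
\[
\rho_i(v_i)\ \ge\ j\ \ge\ v_{i+1},
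\]
and the first inequality is strict infinitely often.
Hence there is a path that starts round $i$ in $v_i$ for every $i$, and it visits $\star$ infinitely often.
This proves (E2).

Lemma~\ref{lem:lifting} yields a universal co-B\"uchi automaton $\Uaut$ with $n$ states, and $K=(n-5)!$.
Its dual $\A'$ is a nondeterministic B\"uchi automaton, and $\forall p.\lang(\A')$ is the complement of $\exists p.\lang(\Uaut)$.
This gives the first bound.
The second follows from $(n-5)!\ge(n/e)^n/n^5$ and $1/e>0.36$.
\end{proof}

Since $k\le n$, comparing Theorem~\ref{thm:lower} with Corollary~\ref{cor:framework} gives the following.

\begin{corollary}[Cost of Quantification]
For alternating B\"uchi automata with $n$ states, the worst-case size of a smallest normal form with parity acceptance lies between $\Omega(3^n/n^{3/2})$ and $3^n$ for the existential quantifier, and is $2^{n\log_2n\pm O(n)}$ for the universal quantifier.
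If the normal form must be a B\"uchi automaton, the existential bounds are unchanged and the universal size is $2^{\Theta(n\log n)}$.
For no $\varepsilon\in(0,1)$ is there a general bound $n^{O(1)}(3-\varepsilon)^k$ in the existential case, or $n^{O(1)}k^{(1-\varepsilon)k}$ in the universal case.
\end{corollary}

\section{Conclusion}

We have shown that alternating B\"uchi and parity automata can be compiled for both quantifiers by treating the components of the conflict graph separately.
For a fixed number of priorities, the number of states is polynomial whenever the components have bounded size.
For B\"uchi automata, the lower bounds show that alternation in the target cannot avoid the base $3$ of the breakpoint construction or the factorial growth of the rank construction.

Two gaps remain for the universal quantifier.
With three priorities, the worst-case size lies between $\Omega((0.36n)^n)$ and $O(n(0.77n)^n)$.
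With B\"uchi acceptance, it lies between $n^{(1-o(1))n}$ and $n^{(2+o(1))n}$.
We have not implemented the constructions, and it remains to be seen how small the components are on QPTL and HyperLTL benchmarks.

\end{document}
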